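# Meeting Reward Targets and Probabilistic ω-regular Constraints Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy synthesis for Markov Decision Processes (MDPs) that combine discounted rewards with ω-regular constraints. Zeitler et al. (2024) gave a polynomial time algorithm that satisfies one constraint with probability 1 and comes within $\epsilon$ of the best reward. We remove both the restriction to probability 1 and the error $\epsilon$. Take any fixed number of ω-regular properties and discounted rewards, with arbitrary rational bounds on each probability and each expectation. We decide whether some policy meets all the bounds exactly, and we construct a finite controller when one does. The running time is polynomial in the input size and the horizon $1/(1-\gamma)$. This holds even though the set of achievable outcomes need not be closed and can have infinitely many extreme points. We also prove two lower bounds for one reward and one reachability constraint. The problem is NP-hard when the horizon may be exponential, and deciding whether an optimal policy exists is EXPTIME-hard for every fixed discount factor.

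## 1 Introduction

The requirements on an autonomous agent usually come in two kinds. Some concern performance, such as fuel use, and are expressed by discounted rewards. Others concern correctness, such as keeping clear of obstacles or returning to base again and again, and are expressed by ω-regular properties. In an uncertain environment correctness can rarely be certain. A realistic specification asks for success with probability at least 0.99 within a given budget.

Zeitler et al. (2024) treat the case where the property must hold with probability 1. They observe that an optimal policy may not exist, and their main theorem (Theorem 3.3) computes an $\epsilon$-optimal one in polynomial time. The algorithm discards the states from which the property cannot be ensured, collects reward for a while, and then attends to the property. This separation is unavailable for a threshold below 1, because the agent must decide where and when to spend the risk it is allowed. Truncating the reward gives approximate answers, but it does not settle whether a given specification can be met.

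Our main result is that this question can be settled *exactly, in polynomial time*. For any fixed number of properties and rewards, we decide whether some policy puts each probability and each expected reward in a prescribed interval. The intervals may be open, closed or single points. The running time is polynomial in the input size and $1/(1-\gamma)$, and several discount factors may be used together. It follows that a specification met by any policy at all is met by a controller of polynomial size.

The main step converts a hyperplane that *almost* separates the specification from the achievable outcomes into one that separates them *exactly* and has polynomially many bits. Such a hyperplane either refutes the specification or confines all solutions to a face of the achievable set. The face is described by another MDP, and the problem on it has one objective fewer.

We then show that two features of the result cannot be avoided. The dependence on the horizon is necessary unless P = NP, although it can be dropped for probability 1. The reward target must also be supplied, since deciding whether the supremum is attained is EXPTIME-hard.

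**Related Work** Several discounted rewards with a common discount factor (Chatterjee et al., 2006) and several ω-regular properties (Etessami et al., 2008) can each be handled by one linear program. In both cases the achievable set is a polytope. Example A.1 shows that this fails when the two kinds are mixed.

For the mixed problem, Kalagarla et al. (2020) give a mixed integer program for constraints of probability 1. Savas et al. (2021) and Hahn et al. (2023) optimize reward among the policies that maximize the probability of the property. For reachability, Savas et al. also decide in polynomial time whether that optimum is attained. We know of no earlier exact algorithm for arbitrary thresholds.

Closest in technique is the work on several discount factors without ω-regular constraints. Feinberg & Shwartz (1994) show that a weighted sum of such rewards is optimized by a policy that is eventually stationary and lexicographically optimal. Bahmani et al. (2026) compute it in polynomial time when the factors are well separated. Lemma B.3 adapts their argument. With constraints, Feinberg & Shwartz (1995) prove that eventually stationary policies suffice, Feinberg & Shwartz (1999) give an algorithm for one constraint, and Chatterjee et al. (2013) prove decidability. In those models the achievable set is compact, which is not true of ours.

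Descending through faces is the idea of facial reduction (Borwein & Wolkowicz, 1981). Shortening a weight vector while preserving signs is in the spirit of Frank & Tardos (1987). Our lower bounds start from Stockmeyer & Meyer (1973) and Balaji et al. (2019). Yamauchi & Tei (2026) also find attainment harder than meeting a target, in games with sure constraints.

## 2 Markov Decision Processes with Mixed Objectives

**Markov Decision Process (MDP).** An MDP $M=(Q,A,\Delta,q_0)$ has finitely many states and actions, and a nonempty set $A(q)$ of actions at each state $q$. Each *pair* $e=(q,a)$ with $a\in A(q)$ has a successor distribution $\Delta(e)$. For a scalar or vector function $u$ on $Q$, let $\Delta_eu=\sum_{q'}\Delta(e)(q')u(q')$. In a run $q_0a_0q_1a_1\cdots$ we write $e_t=(q_t,a_t)$. All input numbers are rationals written in binary.

**Policies.** A policy $\sigma$ maps finite runs to distributions on enabled actions. It induces a probability $\Pr^\sigma$ and an expectation $\mathbb E^\sigma$. A *finite controller* has finitely many memory states, and may randomize its initial memory, its memory updates and its actions. Conditioning on the history turns a controller into a policy with the same distribution on runs.

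**End Components.** An end component is a nonempty set of pairs whose successors stay among its states and whose graph is strongly connected. Under any policy, the pairs used infinitely often almost surely form an end component (Baier & Katoen, 2008, Theorem 10.120). If $h(q)\ge\Delta_{(q,a)}h$ for all pairs, then $h$ is constant on each end component, as one sees from the states of the component where $h$ is least.

**Objectives.** A *parity condition* assigns an integer priority to each state. It holds on a run if the largest priority seen infinitely often is even. The fairness property $\Box\Diamond S$ has priority 2 on $S$ and 1 elsewhere. A reward function $r$ on pairs and a discount factor $\gamma\in(0,1)$ define $X_{(r,\gamma)}=\sum_{t\ge0}\gamma^tr(e_t)$. An *objective* is either the probability of a parity condition or the expectation of some $X_{(r,\gamma)}$.

**Exact Synthesis Problem.** Given an MDP, $k$ objectives, and $k$ intervals with rational or infinite endpoints, find a policy that puts each objective in its interval, or report that there is none.

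We assume that at least one objective is a reward. Let $\Gamma$ be the reciprocal of the least distance between two distinct numbers among 1 and the discount factors. With a single discount factor, $\Gamma=1/(1-\gamma)$.

## 3 Polynomial Time Exact Algorithm

The algorithm is recursive, so we first state the problem in a form that the recursion preserves. We fix a bound on the number of objectives in the original input. All polynomials may depend on this bound.

**Instances.** The *type* $\tau$ of a run lists, for each parity condition, the largest priority seen infinitely often. The type of an end component lists the largest priorities of its states. There are polynomially many types. An *instance of dimension $k$* is an MDP with parity conditions and the following data.

- Each state has a set of *permitted* types, and states in a common end component have the same set. A policy is *admissible* if, almost surely, the type of the run is permitted at the states visited infinitely often.
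- There are discount factors $1>\gamma_1>\dots>\gamma_\ell>0$, vectors $r_j(e)\in\mathbb Q^k$ for pairs, and vectors $b(\tau)\in\mathbb Q^k$ for types. They define the payoff
$$Z(\sigma)=\mathbb E^\sigma\Big[b(\tau)+\sum_{t\ge0}\sum_{j=1}^{\ell}\gamma_j^tr_j(e_t)\Big].$$
- There is a product $Y$ of $k$ nonempty bounded intervals with rational endpoints.

A *solution* is an admissible policy with $Z(\sigma)\in Y$. To put the Exact Synthesis Problem in this form, permit every type, let $b(\tau)$ record which conditions $\tau$ satisfies, and group the rewards by discount factor. Intersect each interval with a bounded interval containing all values of its objective. An empty intersection means there is no solution.

The *size* $s$ of an instance is its encoding length plus $\lceil\Gamma\rceil$. An instance is *trim* if there is an admissible policy from every state. In polynomial time we can either make an instance trim without changing its solutions, or find that it has none (Appendix B.1). For a trim instance and $\theta\in\mathbb R^k$, define
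$$g(\theta)=\sup_{\sigma\text{ admissible}}\theta\cdot Z(\sigma),\qquad \Phi(\theta)=g(\theta)-\inf_{y\in Y}\theta\cdot y .$$
Thus $\Phi(\theta)\le0$ says that $\theta$ weakly separates the achievable payoffs from $Y$. The next three lemmas concern trim instances with $k\ge1$. The first finds either a solution or an approximate separator.

**Lemma 3.1.** *Given an integer $L\ge1$, in time $\mathrm{poly}(s,L)$ one can compute either a finite controller that is a solution, or a rational $\theta$ with $\frac12\le\|\theta\|_2\le1$ and $\Phi(\theta)\le2^{-L}$.*

*Proof Sketch.* Truncate the rewards and solve a linear program for each of $2^k$ small translates of $Y$. If all are feasible, a mixture of the resulting policies cancels the truncation errors. Otherwise duality gives $\theta$. The full proof is in Appendix B.2. □

The second lemma describes the policies that are optimal for a given weight vector. There may be none.

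**Lemma 3.2.** *Given a rational $\theta$, one can compute $g(\theta)$ and a new instance in time polynomial in $s$ and the length of $\theta$. The new instance adds a step counter and removes some actions and permitted types. Its admissible policies induce exactly the same distributions on runs of $M$ as the admissible policies of the old instance that satisfy $\theta\cdot Z(\sigma)=g(\theta)$.*

*Proof Sketch.* After polynomially many steps the best actions are determined lexicographically, first by $b$ and then by $r_1,\dots,r_\ell$. Backward induction handles the earlier steps. Optimality also restricts the type of the run, and the permitted types record this. The full proof is in Appendix B.3. □

The third lemma is the central one. It makes an approximate separator exact.

**Lemma 3.3.** *There is $L=\mathrm{poly}(s)$ with the following property. From a rational $\theta$ with $\frac12\le\|\theta\|_2\le1$ and $\Phi(\theta)\le2^{-L}$, one can compute in polynomial time a rational $\theta'\ne0$ with $\Phi(\theta')\le0$.*

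*Proof Sketch.* The counter needed for $\theta$ is long only if some short rational vector is almost, but not exactly, orthogonal to $\theta$. In that case we project $\theta$ to make it exactly orthogonal. This can happen fewer than $k$ times. Once the counter is short, separation is a linear system in $k$ unknowns with short coefficients. Such a system is feasible whenever it is nearly feasible. The full proof is in Appendix B.4. □

Together the lemmas give our main theorem.

**Theorem 3.4.** *For every fixed $k$, the Exact Synthesis Problem with $k$ objectives can be solved in time polynomial in the input size and $\Gamma$. If any policy meets the specification, the algorithm outputs a finite controller that meets it.*

The proof is in Appendix B.5. Binary search on one reward now gives an optimization version, with no error in the constraints.

**Corollary 3.5.** *Fix $k$. Suppose the specification can be met, and let $v^*$ be the supremum of one of its reward objectives over the policies that meet it. For $0<\epsilon<1$, a finite controller that meets the specification and earns at least $v^*-\epsilon$ can be computed in time polynomial in the input size, $\Gamma$ and $\log(1/\epsilon)$.*

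**Probability One.** Theorem 3.3 of Zeitler et al. (2024) concerns the case of Corollary 3.5 with one reward and the constraint $\Pr^\sigma(\Box\Diamond S)=1$. In that case a target $v$ can be handled without dependence on $\Gamma$, essentially as in Savas et al. (2021). Permit only the accepting type, trim, and let $w$ be the unconstrained optimal reward of the remaining MDP.

- If $v>w$, there is no solution.
- If $v=w$, keep only the reward-optimal actions and trim again.
- If $v<w$, follow a reward-optimal policy and switch to an admissible one with a small probability $\xi$ before each step. This loses at most $2\xi\max|r|/(1-\gamma)^2$.

**ω-regular Properties.** Every ω-regular property has a deterministic parity automaton. Taking the product of an MDP with a fixed number of these automata has polynomial cost and preserves policies and payoffs. So Theorem 3.4 covers all ω-regular properties presented in this way. For fixed LTL formulas it is polynomial in $\Gamma$ and in the size of the MDP, rewards and bounds. The degree of the polynomial grows with $k$. Some restriction on $k$ is needed, since ensuring arbitrarily many reachability properties is already PSPACE-hard (Randour et al., 2017).

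## 4 Hardness

Both results in this section use one reward and one constraint $\Pr^\sigma(\Diamond\,\mathsf{goal})\ge p$, where $\mathsf{goal}$ is absorbing. The first shows that the dependence on $\Gamma$ is needed once $p$ may be less than 1.

**Theorem 4.1.** *Given $M,r,\gamma,p,v$ in binary, it is NP-hard to decide whether some policy has $\Pr^\sigma(\Diamond\,\mathsf{goal})\ge p$ and $\mathbb E^\sigma[X_{(r,\gamma)}]\ge v$.*

The second shows, unconditionally, that the target in Theorem 3.4 cannot be replaced by a demand for optimality.

**Theorem 4.2.** *Fix any rational $\gamma\in(0,1)$. Given $M,r,p$, it is EXPTIME-hard to decide whether the supremum of $\mathbb E^\sigma[X_{(r,\gamma)}]$ subject to $\Pr^\sigma(\Diamond\,\mathsf{goal})\ge p$ is attained.*

*Proof Sketch.* A slowly leaking timer lets a threshold with few bits fix a deadline $H$ given in binary. An optimal policy must then solve an arbitrary MDP with horizon $H$. Both proofs are in Appendix B.6. □

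## References

S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

C. Baier and J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.

N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi. On the complexity of value iteration. In *ICALP*, 2019. arXiv:1807.04920.

J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *Journal of the Australian Mathematical Society*, 30, 1981.

K. Chatterjee, R. Majumdar, and T. A. Henzinger. Markov decision processes with multiple objectives. In *STACS*, 2006.

K. Chatterjee, V. Forejt, and D. Wojtczak. Multi-objective discounted reward verification in graphs and MDPs. In *LPAR*, 2013.

K. Etessami, M. Kwiatkowska, M. Y. Vardi, and M. Yannakakis. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4), 2008.

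E. A. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 19(1), 1994.

E. A. Feinberg and A. Shwartz. Constrained Markov decision models with weighted discounted rewards. *Mathematics of Operations Research*, 20(2), 1995.

E. A. Feinberg and A. Shwartz. Constrained dynamic programming with two discount factors: Applications and an algorithm. *IEEE Transactions on Automatic Control*, 44(3), 1999.

A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 1987.

E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Omega-regular reward machines. arXiv:2308.07469, 2023.

K. C. Kalagarla, R. Jain, and P. Nuzzo. Synthesis of discounted-reward optimal policies for Markov decision processes under linear temporal logic specifications. arXiv:2011.00632, 2020.

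M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming.* Wiley, 1994.

M. Randour, J.-F. Raskin, and O. Sankur. Percentile queries in multi-dimensional Markov decision processes. *Formal Methods in System Design*, 50, 2017.

Y. Savas, C. K. Verginis, M. Hibbard, and U. Topcu. On minimizing total discounted cost in MDPs subject to reachability constraints. arXiv:2103.09295, 2021.

L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.

T. Yamauchi and K. Tei. Attaining optimal values under sure constraints. arXiv:2611.09244, 2026.

C. K. Zeitler, K. Miller, S. Mitra, J. Schierman, and M. Viswanathan. Optimizing rewards while meeting ω-regular constraints. In *Reinforcement Learning Conference*, 2024.

## A No polyhedral description

**Example A.1.** Let $\gamma=1/2$. The initial state has two actions. Stopping earns $-1$ and leads to $\mathsf{goal}$. Waiting earns 0, stays with probability $\beta$, and otherwise leads to $\mathsf{fail}$. Both $\mathsf{goal}$ and $\mathsf{fail}$ are absorbing and earn 0.

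Stopping at time $t$ gives the (probability, reward) vector $(\beta^t,-(\beta/2)^t)$, and never stopping gives $(0,0)$. Every policy gives an average of these vectors. For $\beta=1/2$ they lie on the parabola $y=-x^2$, so the achievable set has infinitely many extreme points. For $\beta=1$, the vector $(1,0)$ is a limit of achievable vectors but is not achievable, as in Savas et al. (2021).

## B Proofs of results from Sections 3 and 4

### B.1 Preliminaries

**Exits.** An *exit* $(q,\tau)$ consists of a state $q$ and a type $\tau$ permitted at $q$, such that $q$ lies in an end component of type $\tau$. The exits can be listed in polynomial time. For each $\tau$, delete the states with some priority above the corresponding entry of $\tau$, compute the maximal end components of what remains, and keep those of type $\tau$. Every end component of type $\tau$ lies in one that is kept.

To *take* the exit $(q,\tau)$ is to play uniformly at random, forever, in the kept component containing $q$. This is admissible and almost surely produces type $\tau$. Conversely, under an admissible policy, almost surely
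$$(q,\tau)\text{ is an exit, for the type }\tau\text{ of the run and each }q\text{ visited infinitely often.}\tag{1}$$

Hence an admissible policy exists exactly from the set $W$ of states that can almost surely reach a state with an exit. This set is computable in polynomial time (Baier & Katoen, 2008, Section 10.6). Admissibility does not depend on finite prefixes, so an admissible policy almost surely avoids actions that can leave $W$. If $q_0\notin W$, there is no solution. Otherwise, deleting those actions and the states outside $W$ gives an equivalent trim instance.

**Flows.** The *options* at $q$ are its actions and its exits. For $\nu:Q\to\mathbb R_{\ge0}$, a *flow from $\nu$* is a nonnegative function $x$ on options with
$$\sum_ax(q,a)+\sum_\tau x(q,\tau)=\nu(q)+\sum_ex(e)\Delta(e)(q)\qquad\text{for all }q.\tag{2}$$
Its *value* is $\sum_{q,\tau}x(q,\tau)b(\tau)$. Summing (2) gives $\sum_{q,\tau}x(q,\tau)=\sum_q\nu(q)$, so the values form a polytope. The next lemma is a variant of the flow argument of Etessami et al. (2008).

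**Lemma B.1.** *The following hold in a trim instance.*

*(a) For rational $\theta$, one can compute in polynomial time a rule that picks one option at each state and almost surely takes an exit from every state. The expectation $u_0(q)$ of $b(\tau)$ under this rule from $q$ satisfies*
$$\theta\cdot u_0(q)=\max_a\theta\cdot\Delta_{(q,a)}u_0,\qquad \theta\cdot u_0(q)\ge\theta\cdot b(\tau)\ \text{ for every exit }(q,\tau).$$
*The length of $u_0$ is $\mathrm{poly}(s)$, independently of $\theta$.*

*(b) If $\sigma$ is admissible and $\nu$ is the distribution of $q_n$ under $\sigma$, then $\mathbb E^\sigma[b(\tau)]$ is the value of a flow from $\nu$.*

*(c) From a rational flow from a distribution $\nu$, one can compute in polynomial time a finite controller that, started from $\nu$, is admissible and has $\mathbb E[b(\tau)]$ equal to the value of the flow.*

*Proof.* (a) Maximize $\theta\cdot(\text{value})$ over flows from the constant function 1. The program is bounded. It is also feasible: by trimness some stationary policy almost surely reaches an exit from every state, and its expected option counts form a flow.

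An optimal vertex has at most $|Q|$ positive variables, and (2) forces one at each state. So it picks exactly one option per state. Suppose a nonempty set $S$ of states with no chosen exit were closed under the chosen actions. Summing (2) over $S$ would give $0\ge|S|$. Hence an exit is taken almost surely.

The function $u_0$ is therefore the unique solution of the equations $u_0(q)=\Delta_{(q,a)}u_0$ for chosen actions and $u_0(q)=b(\tau)$ for chosen exits. Their coefficients do not involve $\theta$, which gives the length bound.

An optimal dual solution $h$ satisfies $h(q)\ge\Delta_{(q,a)}h$ and $h(q)\ge\theta\cdot b(\tau)$ for all options, with equality for the chosen ones. Thus $h=\theta\cdot u_0$. If the option chosen at $q$ is an exit, then $h$ is constant on an end component containing $q$. So some action gives equality there too.

(b) Fix a rational $\theta$ and take $h$ from (a). The sequence $h(q_t)$ is a bounded supermartingale. By (1), its limit is almost surely at least $\theta\cdot b(\tau)$. Therefore
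$$\theta\cdot\mathbb E^\sigma[b(\tau)]\le\theta\cdot\sum_q\nu(q)u_0(q).$$
The last sum is the value of the flow given by the expected option counts of the rule started from $\nu$. So no rational $\theta$ strictly separates $\mathbb E^\sigma[b(\tau)]$ from the polytope of values, and it belongs to that polytope.

(c) Until an exit is taken, choose options with probabilities proportional to $x$. By induction on $t$, the expected number of choices made at $q$ in the first $t$ steps is at most the left side of (2). So an exit is taken almost surely, and $(q,\tau)$ is taken with probability at most $x(q,\tau)$. These bounds sum to 1, so they are equalities. □

We also need a standard fact about linear inequalities.

**Lemma B.2.** *Let $Fx\le c$ be a finite integer system in $k$ unknowns, where the entries of $F$ have absolute value at most $U\ge1$. Suppose some real $x$ violates each inequality by at most $\delta$, where $0\le\delta<1/((k+1)!\,U^k)$. Then the system is feasible.*

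*Proof.* Otherwise Farkas' lemma gives $y$ with $y^\top c<0$ on an extreme ray of the cone $\{y\ge0:y^\top F=0\}$. Its support is a minimal dependent set of rows, so it has at most $k+1$ elements. By Cramer's rule, we can scale $y$ to have integer entries at most $k!\,U^k$. Then
$$0=y^\top Fx\le-1+\delta(k+1)!\,U^k<0,$$
a contradiction. □

### B.2 Approximate Separation

*Proof of Lemma 3.1.* Let $\epsilon=2^{-L}/(2k)$. Choose a positive $n=\mathrm{poly}(s,L)$ with
$$\sum_{t\ge n}\sum_j\gamma_j^t\max_e\|r_j(e)\|_\infty\le\epsilon/4.$$
Consider nonnegative variables $x_t(e)$ for $t<n$, subject to
$$\sum_ax_t(q,a)=\nu_t(q),\qquad \nu_{t+1}(q)=\sum_ex_t(e)\Delta(e)(q),$$
where $\nu_0$ is concentrated on $q_0$. Add variables for a flow from $\nu_n$. To each feasible point assign the vector
$$\sum_{t<n}\sum_{j,e}\gamma_j^tx_t(e)r_j(e)+(\text{value of the flow}).$$
These vectors form a nonempty polytope $K$.

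By Lemma B.1(b), the payoff of each admissible policy is within $\epsilon/4$ of $K$ in the maximum norm. Conversely, a rational feasible point gives an admissible finite controller whose payoff is within $\epsilon/4$ of the assigned vector. The controller plays in proportion to $x_t$ for $n$ steps and then uses Lemma B.1(c).

Let $\overline Y$ be the closure of $Y$. For each $\zeta\in\{-1,1\}^k$, test by linear programming whether $\epsilon\zeta\in K-\overline Y$.

Suppose a test fails. Farkas' lemma gives a rational $\theta$ of polynomial length with $\theta\cdot w<\epsilon\,\theta\cdot\zeta$ for all $w\in K-\overline Y$. This $\theta$ is nonzero, so we can scale it to have $\frac12\le\|\theta\|_2\le1$. Then $\Phi(\theta)\le\frac54\epsilon\|\theta\|_1\le2^{-L}$.

Suppose all tests succeed. For each $\zeta$ we obtain a controller $\sigma_\zeta$ and a point of $\overline Y$. Move that point by at most $\epsilon/4$ toward the center of $Y$, to a rational $y_\zeta\in Y$. Then $w_\zeta=Z(\sigma_\zeta)-y_\zeta$ is within $\epsilon/2$ of $\epsilon\zeta$, so it lies in the open orthant with signs $\zeta$.

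No vector has positive inner product with every $w_\zeta$. Hence $\sum_\zeta\alpha_\zeta w_\zeta=0$ for some probability vector $\alpha$. Each $Z(\sigma_\zeta)$ can be computed exactly from a Markov chain of polynomial size, so $\alpha$ can be found by linear programming. The controller that initially selects $\sigma_\zeta$ with probability $\alpha_\zeta$ is admissible. Its payoff is $\sum_\zeta\alpha_\zeta y_\zeta$, which lies in $Y$ by convexity. □

### B.3 Optimal Policies for a Weight Vector

Fix a rational $\theta$, and put $\gamma_0=1$ and $r_0=0$. Let $B_{-1}$ be the set of all pairs. For $j=0,\dots,\ell$ we define a function $u_j:Q\to\mathbb Q^k$ and then set
$$c_j(q,a)=u_j(q)-r_j(q,a)-\gamma_j\Delta_{(q,a)}u_j,\qquad B_j=\{e\in B_{j-1}:\theta\cdot c_j(e)=0\}.$$

Take $u_0$ from Lemma B.1(a). For $j\ge1$, restrict the MDP to $B_{j-1}$. Compute a deterministic stationary policy that is optimal from every state for reward $\theta\cdot r_j$ and discount $\gamma_j$ (Puterman, 1994). Let $u_j(q)$ be its expected $\gamma_j$-discounted sum of the vectors $r_j$ from $q$. By Lemma B.1(a) and the Bellman equations, $\theta\cdot c_j\ge0$ on $B_{j-1}$, and every state has a pair in $B_j$.

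The *tests* of $\theta$ are the following polynomially many vectors:

- $c_j(e)$, for all $j$ and all pairs $e$;
- $u_0(q)-b(\tau)$, for all exits $(q,\tau)$;
- the $k$ unit vectors.

Each $u_j$ is the unique solution of a linear system whose coefficients come from the instance. So every test has length $\mathrm{poly}(s)$, *whatever the length of $\theta$*. Fix $C=2^{\mathrm{poly}(s)}$ bounding $\|f\|_1$ for all tests $f$ of all weight vectors, and bounding $\|Z(\sigma)-y\|_2$ for all $\sigma$ and all $y\in Y$. Then $\Phi$ is $C$-Lipschitz in the Euclidean norm.

For $0<\eta\le1$, let $R(\theta,\eta)$ be the set of $\theta'\in[-1,1]^k$ such that, for every test $f$ of $\theta$,
$$\theta'\cdot f\ge\eta\ \text{ if }\theta\cdot f>0,\qquad \theta'\cdot f=0\ \text{ if }\theta\cdot f=0,\qquad \theta'\cdot f\le-\eta\ \text{ if }\theta\cdot f<0 .$$
Let $N=\lceil\Gamma\rceil(\lceil\log_2(\ell C/\eta)\rceil+1)$, so that $\ell C(1-1/\Gamma)^N<\eta$. For $\theta'\in R(\theta,\eta)$, write $\rho_t(e)=\sum_j\gamma_j^t\,\theta'\cdot r_j(e)$ and define
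$$V_t(q)=\sum_{j=0}^{\ell}\gamma_j^t\,\theta'\cdot u_j(q)\quad(t\ge N),\qquad V_t(q)=\max_a\big[\rho_t(q,a)+\Delta_{(q,a)}V_{t+1}\big]\quad(t<N).\tag{3}$$
The *loss* of $e=(q,a)$ at time $t$ is $\Lambda_t(e)=V_t(q)-\rho_t(e)-\Delta_eV_{t+1}$.

**Lemma B.3.** *Let $\theta'\in R(\theta,\eta)$. All losses are nonnegative, and for $t\ge N$ the pairs of zero loss are exactly those in $B_\ell$. Moreover, $g(\theta')=V_0(q_0)$. An admissible policy attains $g(\theta')$ if and only if, almost surely, $\Lambda_t(e_t)=0$ for all $t$ and $\theta'\cdot b(\tau)=\theta'\cdot u_0(q)$ for the states $q$ visited infinitely often.*

*Proof.* For $t<N$ the losses are nonnegative by definition. For $t\ge N$ we have $\Lambda_t(e)=\sum_j\gamma_j^t\,\theta'\cdot c_j(e)$, which vanishes on $B_\ell$. If $e\notin B_\ell$, let $j$ be least with $\theta\cdot c_j(e)\ne0$. Then $e\in B_{j-1}$, so this number is positive. Since $\gamma_i/\gamma_j\le1-1/\Gamma$ for $i>j$,
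$$\Lambda_t(e)\ge\gamma_j^t\big(\eta-\ell C(1-1/\Gamma)^t\big)>0 .$$

For any policy and any $n$, telescoping gives
$$V_0(q_0)-\mathbb E^\sigma\Big[\sum_{t<n}\rho_t(e_t)+V_n(q_n)\Big]=\sum_{t<n}\mathbb E^\sigma[\Lambda_t(e_t)].\tag{4}$$
Let $h=\theta'\cdot u_0$. Since $\theta'\cdot c_0\ge0$, the function $h$ is constant on end components. So $h(q_n)$ is almost surely eventually constant, with value $h_\infty$, say. Also $V_n\to h$. For admissible $\sigma$, letting $n\to\infty$ in (4) yields
$$V_0(q_0)-\theta'\cdot Z(\sigma)=\sum_{t\ge0}\mathbb E^\sigma[\Lambda_t(e_t)]+\mathbb E^\sigma[h_\infty-\theta'\cdot b(\tau)].\tag{5}$$
By (1) and the tests for exits, $h_\infty\ge\theta'\cdot b(\tau)$ almost surely. Thus every integrand on the right is nonnegative, and $g(\theta')\le V_0(q_0)$.

For the reverse inequality, play pairs of zero loss for $n$ steps and then follow the rule that defines $u_0$. This policy is admissible and has $\mathbb E[b(\tau)]=\mathbb E[u_0(q_n)]$. By (4), its weighted payoff differs from $V_0(q_0)$ by $O(\gamma_1^n)$. So $g(\theta')=V_0(q_0)$, and the characterization follows from (5). □

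*Proof of Lemma 3.2.* Scale $\theta$ into $[-1,1]^k$. Let $\eta$ be the minimum of 1 and the nonzero numbers $|\theta\cdot f|$ over its tests. Then $\theta\in R(\theta,\eta)$, and $N$ is polynomial in $s$ and the length of $\theta$. By Lemma B.3 with $\theta'=\theta$, the recursion (3) computes $g(\theta)$.

The new MDP has states $Q\times\{0,\dots,N\}$. The second component counts steps and stops at $N$. At $(q,t)$, enable the actions with $\Lambda_t(q,a)=0$. Permit the types $\tau$ that are permitted at $q$ and satisfy $\theta\cdot b(\tau)=\theta\cdot u_0(q)$. All other data are inherited.

An end component of the new MDP projects to one of $M$, on which $\theta\cdot u_0$ is constant. So the permitted sets are constant on end components, as required. Lemma B.3 gives the claimed description of the admissible policies. □

### B.4 Exact Separation

*Proof of Lemma 3.3.* We first treat weight vectors none of whose tests has a small nonzero value.

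**Claim.** *There is $P=\mathrm{poly}(s)$ such that the following holds for every integer $m\ge1$. If $\theta$ is rational, $\theta\in R(\theta,2^{-m})$ and $\Phi(\theta)\le2^{-Pm}$, then some $\theta'\in R(\theta,2^{-m})$ has $\Phi(\theta')\le0$. It can be found in time polynomial in $s$, $m$ and the length of $\theta$.*

Take $\eta=2^{-m}$, so that $N\le m\cdot\mathrm{poly}(s)$. Let $y^*$ be a corner of $\overline Y$ minimizing $\theta\cdot y$. The unit vectors are tests, so $y^*$ also minimizes $\theta'\cdot y$ for every $\theta'\in R(\theta,\eta)$. For each deterministic $N$-step policy $\varphi$, put
$$z_\varphi=\mathbb E^\varphi\Big[\sum_{t<N}\sum_{j=1}^{\ell}\gamma_j^tr_j(e_t)+\sum_{j=0}^{\ell}\gamma_j^Nu_j(q_N)\Big].$$
By Lemma B.3 and backward induction, $\Phi(\theta')=\max_\varphi\theta'\cdot(z_\varphi-y^*)$ throughout $R(\theta,\eta)$. We therefore need a solution of
$$\theta'\in R(\theta,\eta),\qquad \theta'\cdot(z_\varphi-y^*)\le0\quad\text{for all }\varphi.\tag{6}$$
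This is a finite linear system in $k$ unknowns.

Let $D=2^{\mathrm{poly}(s)}$ be a common denominator of the numbers in the instance and of the $u_j$. Multiplying (6) by $2^mD^{2N+1}$ gives an integer system. This multiplier and all resulting coefficients are at most $2^{mP_0}$ in absolute value, for some $P_0=\mathrm{poly}(s)$ independent of $m$ and $\theta$.

The vector $\theta$ violates each scaled inequality by at most $2^{m(P_0-P)}$. If $P>(k+1)P_0+\log_2((k+1)!)$, Lemma B.2 shows that (6) is feasible.

To find a solution, use $\theta'$ and the numbers $V_t(q)$, $t\le N$, as variables. Impose (3) at $t=N$, and for $t<N$ replace each maximum by one inequality $V_t(q)\ge\rho_t(q,a)+\Delta_{(q,a)}V_{t+1}$ per action. Add $\theta'\in R(\theta,\eta)$ and $V_0(q_0)\le\theta'\cdot y^*$. This linear program has polynomial size, and its projection onto $\theta'$ is (6). The claim is proved.

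Now enlarge $P$ to an integer, still $\mathrm{poly}(s)$, with three further properties:

- $P\ge k$;
- $C\le2^P$;
- among any linearly independent tests, possibly of different weight vectors, each has distance at least $2^{-P}$ from the span of the others.

The last is possible because the squared distance is a ratio of Gram determinants, hence a positive rational of length $\mathrm{poly}(s)$. Put
$$m_i=(4P)^{k-i}\quad(0\le i\le k),\qquad L=Pm_0 .$$

Starting from $\theta_0=\theta$, we maintain linearly independent tests $f_1,\dots,f_i$ and a rational $\theta_i$ orthogonal to them, with
$$\frac12-\frac{i}{4k}\le\|\theta_i\|_2\le1,\qquad \Phi(\theta_i)\le2^{-Pm_i}.\tag{7}$$

Consider a stage $i<k$. If $\theta_i\in R(\theta_i,2^{-m_i})$, apply the claim and stop. The output has the same coordinate signs as $\theta_i$, so it is nonzero.

Otherwise some test $f_{i+1}$ of $\theta_i$ has $0<|\theta_i\cdot f_{i+1}|<2^{-m_i}$. It is independent of $f_1,\dots,f_i$, because $\theta_i$ is orthogonal to those. Let $f^\perp$ be its component orthogonal to them, and set
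$$\theta_{i+1}=\theta_i-\frac{\theta_i\cdot f_{i+1}}{\|f^\perp\|_2^2}\,f^\perp .$$
This is the projection of $\theta_i$ onto the orthogonal complement of $f_1,\dots,f_{i+1}$. It does not increase the norm, and it moves $\theta_i$ by at most $2^{P-m_i}\le2^{-3P}\le1/(4k)$. By the Lipschitz bound and $m_i=4Pm_{i+1}$,
$$\Phi(\theta_{i+1})\le2^{-Pm_i}+2^{2P-m_i}\le2^{2P+1-m_i}\le2^{-Pm_{i+1}} .$$
So (7) is preserved.

The process must stop at a stage $i<k$, since $\theta_k$ would be orthogonal to a basis and have norm at least $1/4$. As $k$ is bounded, all the $m_i$ and the lengths of all the $\theta_i$ are polynomial. □

### B.5 Solving the Exact Synthesis Problem

*Proof of Theorem 3.4.* We solve instances by induction on the dimension. First trim the instance, and reject if $q_0$ is removed. In dimension 0, any admissible policy is a solution, and Lemma B.1(a) provides a controller.

In dimension $k\ge1$, run Lemma 3.1 with the $L$ of Lemma 3.3. If it returns a solution, we are done. Otherwise Lemma 3.3 gives a rational $\theta\ne0$ of polynomial length with $\Phi(\theta)\le0$. Compute $g(\theta)$ by Lemma 3.2. Let $y^*$ be a corner of $\overline Y$ minimizing $\theta\cdot y$, and let $I=\{i:\theta_i\ne0\}$, where $\theta_i$ now denotes the $i$th coordinate.

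Every solution $\sigma$ satisfies
$$\theta\cdot Z(\sigma)\le g(\theta)\le\theta\cdot y^*\le\theta\cdot Z(\sigma).$$
So a solution attains $g(\theta)$ and has $Z(\sigma)_i=y_i^*$ for all $i\in I$. Reject if $g(\theta)<\theta\cdot y^*$, or if $y_i^*\notin Y_i$ for some $i\in I$.

Otherwise take the instance from Lemma 3.2, replace $Y_i$ by $\{y_i^*\}$ for each $i\in I$, and delete one coordinate $i_0\in I$. By the preceding paragraph, every old solution gives a new one.

Conversely, a new solution gives an admissible policy of the old instance with $\theta\cdot Z(\sigma)=\theta\cdot y^*$ and $Z(\sigma)_i=y_i^*$ for $i\in I\setminus\{i_0\}$. These equations force $Z(\sigma)_{i_0}=y^*_{i_0}$, so the policy is an old solution. A controller for the new instance becomes one for the old instance by storing the counter.

Each level takes polynomial time, increases the size polynomially, and leaves the discount factors and the number of parity conditions unchanged. The number of levels is bounded, so the total time is polynomial. □

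### B.6 Hardness

Both reductions use one construction. Its inputs are a discount factor $\gamma$, an MDP $G$, a set $F$ of its states, and an integer $H\ge1$ in binary. Let $\mathrm{val}=\max_\sigma\Pr^\sigma(q_H\in F)$ in $G$. By duplicating the initial state $g_0$ of $G$, we may assume that it has no incoming transitions. Put
$$\beta=1-\frac1{2H},\qquad \alpha=\frac{1+\gamma}2,\qquad \mu=\frac{1-\gamma}{16H},\qquad \kappa=\frac{\gamma}{64H}.$$
Bernoulli's inequality gives $\beta^H\ge1/2$.

The MDP $M$ consists of a timer state, a copy of $G$, and absorbing states $\mathsf{goal}$ and $\mathsf{fail}$. To *stop with chance $x$* is to earn $-1$ and move to $\mathsf{goal}$ with probability $x$, and otherwise to $\mathsf{fail}$. All other actions earn 0.

- At the timer, the agent may stop with chance $\gamma$, or wait. Waiting stays at the timer with probability $\beta$, and otherwise leads to $\mathsf{fail}$.
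- At a state $q\ne g_0$ of $G$, the agent may stop with chance $\alpha+\mu\mathbf 1_F(q)$, or choose an action of $G$. The action is executed with probability $\beta$, and otherwise leads to $\mathsf{fail}$.
- At $g_0$ the agent cannot stop. Its action is executed with probability $\beta$, and otherwise leads to $\mathsf{goal}$.

The run starts at $g_0$ with probability $\kappa$, and otherwise at the timer. Implementing this with an extra initial state only multiplies expected rewards by $\gamma$, so we ignore that step.

By randomizing between stopping at times $H$ and $H+1$, the timer can contribute to $\Pr(\Diamond\,\mathsf{goal})$ any number in
$$\big[(1-\kappa)\gamma\beta^{H+1},\ (1-\kappa)\gamma\beta^H\big].$$
This interval has length at least $8\kappa$. Let $p$ be a rational within $\kappa$ of its midpoint. Repeated squaring with rounding finds such a $p$ in polynomial time. The copy of $G$ contributes between 0 and $\kappa$. So, whatever is played there, such a randomization at the timer makes the total exactly $p$.

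For the analysis, put $\lambda=\gamma^{H-1}(1-\beta\gamma)/(1-\beta)$ and $\psi_x(t)=\beta^t(\lambda x-\gamma^t)$, with $\psi_x(\infty)=0$.

**Lemma B.4.** *The supremum of the expected reward subject to $\Pr(\Diamond\,\mathsf{goal})\ge p$ is attained, and equals*
$$v^*=(1-\kappa)\psi_\gamma(H)+\kappa\big[(1-\beta)\lambda+\psi_\alpha(H)+\lambda\mu\beta^H\,\mathrm{val}\big]-\lambda p .\tag{8}$$
*In the copy of $G$, every optimal policy follows a policy attaining $\mathrm{val}$ and stops at time $H$.*

*Proof.* Let $J(\sigma)=\mathbb E^\sigma[X_{(r,\gamma)}]+\lambda\Pr^\sigma(\Diamond\,\mathsf{goal})$. Planning to stop at time $t$ with chance $x$ contributes $\psi_x(t)$ to $J$, and
$$\psi_x(t+1)-\psi_x(t)=\beta^t(1-\beta)\lambda\,(\gamma^{t-H+1}-x).$$
So $\psi_\gamma$ is maximal exactly at $H$ and $H+1$. Likewise $\psi_\alpha$ is maximal at $H$, and for every $t\ne H$, including $t=\infty$,
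$$\psi_\alpha(H)-\psi_\alpha(t)\ge\beta^H(1-\beta)\lambda(1-\gamma)/2\ge2\lambda\mu .$$

A behavior in the copy of $G$ is a policy of $G$ together with a stopping time. Extend the policy arbitrarily after it stops. The bonus for stopping in $F$ lies in $[0,\lambda\mu]$. Conditional on starting at $g_0$, the value of $J$ is therefore at most
$$(1-\beta)\lambda+\psi_\alpha(H)+\lambda\mu\beta^H\Pr(q_H\in F)-\lambda\mu\Pr(\text{stopping time}\ne H),$$
with the probabilities taken in $G$. Equality holds if the stopping time is always $H$.

Hence the right side of (8) is $\max J-\lambda p$, and every maximizer of $J$ behaves in $G$ as claimed. A feasible policy earns at most $J(\sigma)-\lambda p$, with equality when its probability is exactly $p$. By the choice of $p$, some maximizer of $J$ has this probability. □

*Proof of Theorem 4.1.* Take a 3-CNF formula with $n$ variables and $m$ clauses, and let $\pi_1,\dots,\pi_n$ be the first $n$ primes. An integer $t$ encodes the assignment that makes variable $i$ true exactly when $\pi_i$ divides $t$. By the Chinese remainder theorem, every assignment is encoded by some $t$ with $0\le t<\prod_i\pi_i$.

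In $G$, the state $g_0$ leads to a state where the agent may wait or move to a uniformly random clause. At a clause it picks a literal. A literal of variable $i$ leads to position 0 of its own deterministic cycle of length $\pi_i$. The set $F$ contains position 0 of the cycles of positive literals, and all other positions of the cycles of negative literals. Let $H=2+\prod_i\pi_i$.

The time $t$ spent in the cycle up to time $H$ is fixed before the clause is drawn, and it can be any number from 0 to $H-3$. Thus $\mathrm{val}=1$ if the formula is satisfiable, and $\mathrm{val}\le1-1/m$ otherwise.

Apply the construction with $\gamma=\beta$. Then $\lambda\ge1/2$, so the values of (8) at $\mathrm{val}=1$ and $\mathrm{val}=1-1/m$ differ by at least $\kappa\mu/(4m)$. This is a positive rational of polynomial length. Repeated squaring with rounding finds a rational $v$ strictly between the two values in polynomial time. By Lemma B.4, the bounds $p$ and $v$ can be met exactly when the formula is satisfiable. □

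*Proof of Theorem 4.2.* Balaji et al. (2019, Proposition 6 and Theorems 4, 5 and 7) prove that the following problem is EXPTIME-hard. Given $G$, a singleton $F$, a horizon $H$ in binary and an action $a^*$, decide whether some policy attaining $\mathrm{val}$ starts with $a^*$.

Apply the construction with the fixed $\gamma$ and make one change. For each action $a\ne a^*$ at $g_0$, redirect the transition of probability $1-\beta$ from $\mathsf{goal}$ to a new state. There the agent may idle, staying with certainty and earning 0, or stop with chance 1.

Entering the new state contributes $\lambda-\gamma^t$ to $J$ if the agent stops at time $t$, and 0 if it never stops. This is always less than the contribution $\lambda$ of $\mathsf{goal}$, but it can be made arbitrarily close. So $\sup J$ is unchanged. The timer can still adjust the probability to exactly $p$, so the constrained supremum is still (8).

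A feasible policy attaining (8) must attain $\sup J$. It must therefore avoid the new state almost surely, which means starting with $a^*$, and it must attain $\mathrm{val}$ in $G$. Conversely, a policy of $G$ that starts with $a^*$ and attains $\mathrm{val}$ gives an optimal policy as in Lemma B.4. So the supremum is attained exactly on the positive instances. □
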